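# The Directed Sylvester Model: Identifying a Linear System from a Single Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sylvester graphical model describes a random tensor as the response of a Kronecker sum operator to a random source. Existing theory takes the factors of the operator to be symmetric and the source to be white. This paper allows directed factors, which may be dense and contain feedback, and a Gaussian source with unknown Kronecker product covariance. For vectors and matrices such a system is never identifiable. We prove that once three modes are directed, the operator and the source are both determined up to scale, with one exception: a normal operator cannot be distinguished from its adjoint. Under bounded eigenvalues, a single tensor suffices to estimate the factors at the minimax rate in operator norm. This rate is attained in polynomial time from a bounded number of tensors, and from one tensor when the source is nearly white. A version for sparse, ill-conditioned operators recovers a discretized convection–diffusion equation, including the direction of flow, from one snapshot.

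## 1 Introduction

Graphical models for tensor data describe a very large precision matrix through one small matrix per mode. The Kronecker product (KP) model (Zhou, 2014) and the Kronecker sum (KS) model (Kalaitzis et al., 2013; Greenewald et al., 2019) can be learned from a single observation. Optimal rates for the KP model are now known (Franks et al., 2021; He and Cheng, 2026).

Wang, Jang and Hero (2020) added a generative model, in which the data solve a Sylvester equation driven by noise. They closed by asking whether it could serve for *system identification*, that is, for recovering the operator of a physical process from its random solutions. They also asked for faster rates, operator norm bounds, and a theory with unknown diagonals. The guarantees stated there and in Wang and Hero (2021) need a number of samples that grows with the dimension. See Wang et al. (2022) for a survey.

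Two modeling assumptions separate this work from system identification. The factors are symmetric, which excludes transport and every other one-way influence. The source is white, so all observed dependence is attributed to the operator.

**Undirected vs directed:** Dropping both assumptions gives a linear Gaussian structural equation model with feedback and correlated errors. For vector data, the covariance then says nothing about the operator. Known identification results therefore add information of some kind:

- acyclicity with independent errors that have equal variances (Peters and Bühlmann, 2014) or are non-Gaussian (Shimizu et al., 2006);
- interventions or several environments (Hyttinen et al., 2012; Rothenhäusler et al., 2015);
- several input processes with known covariances (Shafipour et al., 2026).

With feedback, even white noise is not enough (Hütter and Rigollet, 2019). For the related Lyapunov models, Dettling et al. (2023) identify the weights of a given graph under a given noise covariance. Directed multiway structure also appears in signal processing on products of acyclic graphs (Chepuri et al., 2026) and in tensor time series (van der Sluis, 2026).

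**The directed Sylvester model:** We show that tensor structure alone can supply the missing information, and that three modes are necessary and sufficient for this. The operator is then estimable at the same rate as a factor of the plain KP model. No acyclicity, sparsity, incoherence or knowledge of the diagonals is needed. We know of no earlier result that recovers a general cyclic Gaussian system, together with its unknown correlated source, from one observation.

The mechanism is a symmetry. All the undirected models above are invariant under transposition of any single mode, an analogue of the full symmetry of Gneiting (2002). Wang et al. (2022) note that a general covariance lacks this property. In our model, the part of the precision matrix that is skew in two given modes is a single Kronecker product, and it displays the source in every remaining mode.

### Notations

Tensors $\mathcal X$ have size $m_1\times\dots\times m_K$, with $m_k\ge2$, $m=\prod_k m_k$ and $d=\max_k m_k$. We vectorize so that the mode-$k$ product with $A$ acts as $[A]_k=I\otimes\dots\otimes A\otimes\dots\otimes I$. Thus $\bigoplus_kA_k=\sum_k[A_k]_k$.

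For $n\times n$ matrices, $\|P\|$ is the operator norm, $\operatorname{sym}P=(P+P^T)/2$, and
$$\langle P,Q\rangle=\operatorname{tr}(P^TQ)/n,\qquad |P|=\|P\|_F/\sqrt n .$$
The average singular value is $|P|_1$. We have $|P|_1\le|P|\le\|P\|\le\sqrt n|P|$, $|PQ|\le\|P\||Q|$ and $|P\otimes Q|=|P||Q|$.

With these inner products, $\mathbb R^{m\times m}$ is the Hilbert tensor product of the spaces $\mathbb R^{m_k\times m_k}$. Let $\pi_k$ be the orthogonal projection that replaces the $k$th Kronecker factor by its skew part. When a mode $k$ is singled out we write it first. The rearrangement $\mathcal R_k$ (Van Loan and Pitsianis, 1993) is the linear map sending $P\otimes Q$ to the operator $P\langle Q,\cdot\rangle$. The Hilbert–Schmidt norm of $\mathcal R_k(Y)$ is $|Y|$.

## 2 Directed Sylvester Model

Let $\mathcal X$ solve
$$\mathcal X\times_1\Psi_1+\dots+\mathcal X\times_K\Psi_K=\mathcal T,\qquad \operatorname{vec}(\mathcal T)\sim\mathcal N(0,\Theta^{-1}),\qquad \Theta=\bigotimes_k\Theta_k. \tag{1}$$
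The $\Theta_k$ are unknown positive definite matrices. The $\Psi_k$ are unknown real matrices such that $L=\bigoplus_k\Psi_k$ is invertible. The precision matrix of $x=\operatorname{vec}(\mathcal X)$ is
$$\Omega=\Sigma^{-1}=L^T\Theta L .$$
The graph of mode $k$ has an edge $j\to i$ when $i\neq j$ and $(\Psi_k)_{ij}\ne0$. Equation (1) is then a structural equation model on the Cartesian product of $K$ directed graphs. It contains the KP model ($L=I$) and the model of Wang et al. (2020) ($\Theta=I$, symmetric $\Psi_k$).

Write
$$M_k=\Theta_k^{1/2}\Psi_k\Theta_k^{-1/2}=t_kI+S_k+J_k,$$
where $S_k$ is symmetric and traceless and $J_k$ is skew. We call mode $k$ **directed** if $S_k\ne0$ and $J_k\ne0$. This holds for almost every $\Psi_k$.

Put $M=\bigoplus_kM_k$, $t=\sum_kt_k$ and $\Gamma_k=S_kJ_k-J_kS_k$. Then $\Omega=\Theta^{1/2}M^TM\Theta^{1/2}$, and expansion gives
$$M^TM=t^2I+\sum_k\big[2tS_k+S_k^2-J_k^2+\Gamma_k\big]_k+2\sum_{k<l}\big([S_k]_k[S_l]_l-[J_k]_k[J_l]_l\big). \tag{2}$$
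Each product in the last sum is the orthogonal projection of $M^TM$ onto the span of all products of its type. Since congruence by $\Theta^{1/2}$ commutes with every $\pi_k$,
$$\pi_k\pi_l\Omega=-2\,\Theta^{1/2}[J_k]_k[J_l]_l\,\Theta^{1/2}\qquad(k\ne l). \tag{3}$$
This is a Kronecker product whose $j$th factor is $\Theta_j$ for every $j\notin\{k,l\}$.

The **reversal** of $L$ is its adjoint in the metric of the source, $L^\dagger=\Theta^{-1}L^T\Theta$. Its factors are $\Psi_k^\dagger=\Theta_k^{-1}\Psi_k^T\Theta_k$. For a diagonal source it reverses every edge. We measure departure from normality by
$$\nu=|M^TM-MM^T|=2\Big(\sum_k|\Gamma_k|^2\Big)^{1/2}.$$

**Remark:** The pairs $(L,\Theta)$ and $(aL,a^{-2}\Theta)$ describe the same equation, and multiples of $I$ can be moved between factors. Neither change affects the graphs. For estimation we normalize by $|\Theta_k|=1$ and $t_k=t/K>0$.

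### 2.1 Estimation of the directed graphs

We observe independent copies $x_1,\dots,x_N$ and set $\hat\Sigma=N^{-1}\sum_ix_ix_i^T$. The target accuracy is
$$\varepsilon=\frac d{\sqrt{Nm}} .$$
Attach to mode $k$ the four matrices $V_k^{ab}=(\Psi_k^T)^a\Theta_k\Psi_k^b$, for $a,b\in\{0,1\}$. Then
$$\Omega=\Phi(V):=\sum_{i,j=1}^K\bigotimes_{k=1}^KV_k^{\delta_{ki}\delta_{kj}},$$
and $\Phi$ is linear in each quadruple $V_k$. Let $V^\dagger$ be obtained by exchanging $V_k^{01}$ and $V_k^{10}$ in every mode. Then $\Phi(V^\dagger)=\Phi(V)$.

Let $\beta$ be a constant with $\beta^{-1}I\preceq\Omega\preceq\beta I$ throughout the parameter class of Section 3. Let $f$ be the $C^2$ function that equals $-\log$ on $[1/\beta,\beta]$ and is quadratic on each side of that interval. For symmetric $W$ define the convex loss
$$\mathcal L(W)=\langle\hat\Sigma,W\rangle+m^{-1}\operatorname{tr}f(W).$$
On the parameter class this is the negative log-likelihood, up to constants.

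The subroutine Decode (Appendix A.1) uses (2) and (3) to turn an approximation of $\Omega$ into quadruples $\bar V$. Let $\rho$ be a constant bounding the operator norms of the true and the decoded quadruples. Linearizing $\Phi$ at $\bar V$ gives the convex set
$$\mathcal C(\bar V)=\Big\{\operatorname{sym}\Big(\Phi(\bar V)+\sum_k\Phi(\bar V_1,\dots,D_k,\dots,\bar V_K)\Big):\ \|D_k^{ab}\|\le2\rho\Big\}.$$

> **Algorithm 1: Directed Sylvester identification**
>
> 1. Compute $W$ with the likelihood, spectral or nuclear norm initializer (Appendix A.2).
> 2. Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times: set $\bar V=\mathrm{Decode}(W)$, then let $W$ minimize $\mathcal L$ over $\mathcal C(\bar V)$ to accuracy $\varepsilon^2$.
> 3. Set $\bar V=\mathrm{Decode}(W)$ and compute $\hat V$ by modewise regression (Appendix A.3).
> 4. Return $\hat\Theta_k=\operatorname{sym}\hat V_k^{00}$, $\hat\Psi_k=\hat\Theta_k^{-1}\hat V_k^{01}$ and $\hat\Omega=\operatorname{sym}\Phi(\hat V)$.

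Step 2 follows the Gauss–Newton approach to low-rank tensor estimation (Luo and Zhang, 2023). Step 3 is a form of score matching (Hyvärinen, 2005).

## 3 Identifiability and Large Sample Properties

The estimation results use the following conditions, for a known constant $\kappa$. The letters $c,C$ denote positive constants that depend only on $K$ and $\kappa$.

**(A1 - Comparable modes)** $m_k\ge d/\kappa$ for all $k$.

**(A2 - Bounded eigenvalues)** $\kappa^{-1}I\preceq\Theta_k\preceq\kappa I$ and $\|M_k\|\le\kappa$ for all $k$. Also $t\ge1/\kappa$ and $\|M^{-1}\|\le\kappa$.

**(A3 - Three directed modes)** $K\ge3$, and $|S_k|,|J_k|\ge1/\kappa$ for $k=1,2,3$.

We prove four results:

1. Theorem 3.1 describes what the distribution identifies, without (A1)–(A3).
2. Theorem 3.2 gives operator norm rates, graph recovery and polynomial running time.
3. Theorem 3.3 gives a matching lower bound.
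4. Theorem 3.4 treats sparse operators whose condition number diverges.

Let $\mathcal U$ be the linear span of the Kronecker products of symmetric matrices. It has dimension $\prod_km_k(m_k+1)/2$. It contains all diagonal, KP, KS and symmetric Sylvester precision matrices.

**Theorem 3.1.**

* **(a) Three modes suffice.** *Suppose at least three modes of $(L,\Theta)$ are directed. Another pair $(\tilde L,\tilde\Theta)$ in model (1) has the same distribution if and only if, for some $a\ne0$, $\tilde\Theta=a^{-2}\Theta$ and*
$$\tilde L=aL,\qquad\text{or}\qquad \nu=0\ \text{ and }\ \tilde L=aL^\dagger .$$
* **(b) Two modes never do.** *If $K\le2$, every distribution in model (1) is generated by infinitely many pairwise non-proportional operators.*
* **(c) General undirected sources.** *Let $K\ge3$ and all $m_k\ge3$, and allow $\Theta$ to be any positive definite element of $\mathcal U$. For Lebesgue-almost every $(L,\Theta)$, the distribution determines $L$ up to scale within this larger model.*

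**Theorem 3.2.** *Assume (A1)–(A3) and let $N\ge1$. With probability at least $1-Ce^{-d}$, Algorithm 1 with the likelihood initializer has the following properties.*

* **(Estimation)** *$\|\hat\Omega-\Omega\|\le C\varepsilon$ and $\max_k\|\hat\Theta_k-\Theta_k\|\le C\varepsilon$. Moreover, either*
$$\max_k\|\hat\Psi_k-\Psi_k\|\le C\varepsilon,$$
*or else $\nu\le C\varepsilon$ and $\max_k\|\hat\Psi_k-\Psi_k^\dagger\|\le C\varepsilon$.*
* **(Graph recovery)** *Suppose $\nu>C\varepsilon$ and all nonzero off-diagonal entries of the $\Psi_k$ exceed $2C\varepsilon$ in absolute value. Then thresholding at $C\varepsilon$ recovers every edge, with its sign and direction.*

*The same conclusions hold with the spectral initializer if $N\ge C$. They also hold with the nuclear norm initializer, for every $N\ge1$, if $\max_k|\Theta_k-I|\le c$. In these two cases the algorithm uses a number of arithmetic operations and singular value decompositions that is polynomial in $Nm$.*

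For a single $d\times d\times d$ tensor, $\varepsilon=d^{-1/2}$.

**Theorem 3.3.** *Assume (A1) and $m_1\ge4$. Suppose some parameter satisfies (A2)–(A3) with $\kappa/2$ in place of $\kappa$. Then for every estimator there is a parameter satisfying (A2)–(A3) under which, with probability at least $c$,*
$$\min\Big\{\max_k|\hat\Psi_k-\Psi_k|,\ \max_k|\hat\Psi_k-\Psi_k^\dagger|\Big\}\ge c\,\varepsilon .$$
*This remains true when $\Theta$ is known.*

Since $|\cdot|\le\|\cdot\|$, the rate $\varepsilon$ is minimax in both norms. Ignorance of the source costs only a constant factor.

For the last result, let $\mathcal P(s,\Lambda)$ be the class defined by (A2)–(A3) with two changes. The bound on $\|M^{-1}\|$ is replaced by an arbitrary $\Lambda\ge1$, and the matrices $\Psi_k,\Theta_k$ have at most $s$ nonzero entries in total.

**Theorem 3.4.** *Suppose the parameter lies in $\mathcal P(s,\Lambda)$. Apply Decode to the maximum likelihood estimate of $\Omega$ over this class, and set $\hat\Psi_k=(\bar V_k^{00})^{-1}\bar V_k^{01}$. Put*
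$$\varepsilon_s=\sqrt{\frac{s\log(\Lambda Nm)}{Nm}} .$$
*With probability at least $1-2/m$, either $\max_k|\hat\Psi_k-\Psi_k|\le C\varepsilon_s$, or else $\nu\le C\varepsilon_s$ and $\max_k|\hat\Psi_k-\Psi_k^\dagger|\le C\varepsilon_s$.*

When $\Lambda$ and $N$ are polynomial in $m$, this has the order obtained by Greenewald et al. (2019) for the well-conditioned undirected KS model with comparable modes. All four theorems are proved in Appendix B.

## 4 Illustrations

**Acyclic graphs with unequal variances:** Let the $\Theta_k$ be diagonal, and suppose three of the graphs are acyclic and nonempty. Then $M_k$ has the same graph as $\Psi_k$. A one-way edge makes both $S_k$ and $J_k$ nonzero. A node $i$ with a child but no parent has $(M_k^TM_k-M_kM_k^T)_{ii}>0$, so $\nu>0$.

By Theorem 3.1(a), every edge and its direction are identified, for every choice of nonzero weights and of the diagonal $\Theta_k$. This holds even against competitors in (1) that have feedback and correlated errors. For $K=1$, an acyclic graph with unequal variances is identified only up to Markov equivalence (Verma and Pearl, 1990).

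**Convection–diffusion:** Discretize $-\Delta u+w\cdot\nabla u=\text{white noise}$ on a $d\times d\times d$ grid, with upwind differences and Dirichlet boundary conditions. Up to normalization,
$$\Psi_k=(2+p_k)I-(1+p_k)U-U^T,$$
where $U$ is the lower shift. Hold the cell Péclet numbers $p_k>0$ fixed. Then (A3) holds and $s\asymp d$. The symmetric part of $L$ is at least $cd^{-2}I$, so we may take $\Lambda\asymp d^2$. With $E_{ij}$ denoting the matrix units,
$$\Psi_k^T\Psi_k-\Psi_k\Psi_k^T=p_k(2+p_k)(E_{11}-E_{dd}).$$
Hence $\nu\asymp d^{-1/2}$, whereas $\varepsilon_s\asymp\sqrt{\log d}/d$ for $N=1$. For large $d$, Theorem 3.4 therefore excludes the reversal and gives
$$\max_k\|\hat\Psi_k-\Psi_k\|_F=O\big(\sqrt{\log d/d}\big).$$
One steady-state snapshot thus reveals the stencil and the direction of flow. The estimator is not told the order of the grid points along any axis, nor that the source is white.

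## 5 Discussion

With three directed modes, a Sylvester equation can be separated from its unknown source. The only ambiguities are scale and the reversal of a normal operator, and one tensor is enough for rate-optimal estimation.

Three questions remain open. First, for a single tensor and a source far from white, our estimator starts from a nonconvex likelihood maximization. The same is true of Theorem 3.4. We do not know polynomial-time substitutes. Second, we do not claim that the edge strength required in Theorem 3.2 is optimal for sparse graphs.

Third, Theorem 3.1 does not classify systems with $K\ge3$ but fewer than three directed modes. These include symmetric factors driven by white noise. There (3) vanishes, and separating the operator from an unknown source would need a different argument.

## Appendix

Part **A** specifies the subroutines of Algorithm 1. Part **B** contains the lemmas and the proofs.

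## A Subroutines of the Estimator

### A.1 Decode

The input is an $m\times m$ matrix $W$. Projections are taken in the norm $|\cdot|$, and a quotient with zero denominator is set to zero.

1. For each $j$, choose $k<l$ in $\{1,2,3\}\setminus\{j\}$. Take a leading left singular vector of $\mathcal R_j(\pi_k\pi_lW)$ with nonnegative trace. Project it onto the symmetric matrices with spectrum in $[1/\kappa,\kappa]$ to get $\bar\Theta_j$. Put $\bar\Theta=\bigotimes_j\bar\Theta_j$ and $W'=\bar\Theta^{-1/2}W\bar\Theta^{-1/2}$.
2. Let $Y_{kl}$ be the projection of $W'/2$ onto the span of the products $[P]_k[Q]_l$ with $P,Q$ symmetric and traceless. Identify such a product with the operator $P\langle Q,\cdot\rangle$. Let $\bar S_1$ be a leading left singular vector of $Y_{12}$, scaled so that $|\bar S_1|^2=|Y_{12}||Y_{13}|/|Y_{23}|$. For $l>1$ put $\bar S_l=Y_{1l}^*\bar S_1/|\bar S_1|^2$.
3. Define $\bar J_k$ in the same way from $-W'/2$, using skew $P,Q$. Project all $\bar S_k$ and $\bar J_k$ onto the operator norm ball of radius $2\kappa$.
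4. Let $\bar t^{\,2}$ be the point of $[\kappa^{-2},K^2\kappa^2]$ nearest to $\langle W',I\rangle-\sum_k(|\bar S_k|^2+|\bar J_k|^2)$, with $\bar t>0$.
5. For signs $\sigma,\sigma'$ let $\bar M_k=(\bar t/K)I+\sigma\bar S_k+\sigma'\bar J_k$ and $\bar M=\bigoplus_k\bar M_k$. Choose the signs that minimize $|\bar M^T\bar M-W'|$. Return
$$\bar V_k^{ab}=\bar\Theta_k^{1/2}(\bar M_k^T)^a\bar M_k^b\,\bar\Theta_k^{1/2}.$$

### A.2 Initializers

*Likelihood.* Minimize $\mathcal L$ over the precision matrices allowed by (A2)–(A3).

*Nuclear norm.* Minimize $\mathcal L$, to accuracy $\varepsilon^2$, over the matrices $\operatorname{sym}\sum_{k<l}Y_{kl}$ with
$$Y_{kl}\in K^2\kappa^4\operatorname{conv}\{[P]_k[Q]_l:\ |P|,|Q|\le1\}.$$
After rearrangement these sets are nuclear norm balls, as in Tsiligkaridis and Hero (2013).

*Spectral.* Form sample covariances $\hat\Sigma_1,\hat\Sigma_2,\hat\Sigma_3$ from three disjoint groups of $n=\lfloor N/3\rfloor$ observations. Let $\Pi_k$ project onto the $r$ leading left singular vectors of $\mathcal R_k(\hat\Sigma_1)\mathcal R_k(\hat\Sigma_2)^*$, or onto all of them if $r>m_k^2$. The constant $r$ is fixed in Lemma B.5. Symmetrize $(\bigotimes_k\Pi_k)\hat\Sigma_3$, clip its eigenvalues to $[1/\beta,\beta]$, and invert. The use of two independent groups removes the bias of the Gram matrix discussed by Patarusau et al. (2025).

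### A.3 Modewise regression

Fix $k$ and let $\alpha$ range over $\{00,01,10,11\}$. Write
$$\Phi(V)=\sum_\alpha V_k^\alpha\otimes Q_\alpha ,$$
where each $Q_\alpha$ is multilinear in the other quadruples. Let $\bar Q_\alpha$ be its value at $\bar V$.

Let $X_i$ be the mode-$k$ matricization of observation $i$. Stack the four matrices $X_i\bar Q_\alpha^T$ vertically to form $\bar Y_i$. Define the block row
$$(\hat V_k^\alpha)_\alpha=\big(\langle\bar Q_\alpha,I\rangle I\big)_\alpha\,\bar G^{-1},\qquad \bar G=\frac{m_k}{Nm}\sum_i\bar Y_i\bar Y_i^T. \tag{4}$$

## B Proofs of Main Theorems

We begin with five lemmas, stated under (A1)–(A3). For quadruples, $|\bar V-V|$ means $\max_{k,\alpha}|\bar V_k^\alpha-V_k^\alpha|$.

By (A1) and $K\ge3$ we have $Nm\ge cd^3$, so $\varepsilon^2d\le C$. The probability bound in Theorem 3.2 is vacuous for bounded $d$. In proving that theorem we may therefore assume that $\varepsilon$ is below any given constant.

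Put $Z(\Delta)=\langle\hat\Sigma-\Sigma,\Delta\rangle$. Since $\|\Sigma\|\le C$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for fixed $\Delta$ and $u\ge0$,
$$\mathbb P\Big(|Z(\Delta)|>C|\Delta|\sqrt{\tfrac u{Nm}}+C\|\Delta\|\tfrac u{Nm}\Big)\le2e^{-u}. \tag{5}$$
We also use the standard net argument. The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$. The norm of a bilinear map, or of a quadratic form, is at most twice its maximum over such nets.

**Lemma B.1.** *Let $\delta=|W-\Omega|$ and $\bar V=\mathrm{Decode}(W)$. Then $\|\bar V_k^\alpha\|\le C$. Either $|\bar V-V|\le C\delta$, or else $\nu\le C\delta$ and $|\bar V-V^\dagger|\le C\delta$. Neither (A1) nor the bound on $\|M^{-1}\|$ is needed.*

*Proof.* The projections in Decode make the output bounded. We may therefore assume that $\delta$ is small. These projections are onto convex sets containing their targets, so they do not increase errors.

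By (3) and (A3), $\mathcal R_j(\pi_k\pi_l\Omega)$ has rank one, singular value at least $c$, and left singular vector $\Theta_j$. A perturbation of size $\delta$ moves that vector by at most $C\delta$, up to sign. The trace fixes the sign, because $\langle\Theta_j,I\rangle\ge1/\kappa$. Thus $|\bar\Theta_j-\Theta_j|\le C\delta$.

A Lipschitz function of a symmetric matrix is Lipschitz in $|\cdot|$ with the same constant. So the same bound holds for the powers $\pm1/2$. Using $\|\Omega\|\le C$, we get $|W'-M^TM|\le C\delta$.

By (2), $Y_{kl}$ is within $C\delta$ of $[S_k]_k[S_l]_l$. By (A3), the denominators in step 2 are bounded below. Hence $\bar S_k$ is within $C\delta$ of $\pm S_k$, with one sign common to all $k$. The same holds for $\bar J_k$. Since
$$\langle M^TM,I\rangle=t^2+\sum_k(|S_k|^2+|J_k|^2)$$
and $t\ge1/\kappa$, we also have $|\bar t-t|\le C\delta$.

The four candidates in step 5 are therefore, in some order and factor by factor, within $C\delta$ of
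$$M_{\sigma\sigma'}=tI+\sum_k[\sigma S_k+\sigma'J_k]_k .$$
One of these is $M$. All operator norms are bounded, so the chosen candidate corresponds to signs with $|M_{\sigma\sigma'}^TM_{\sigma\sigma'}-M^TM|\le C\delta$. Now $\operatorname{tr}\Gamma_k=\operatorname{tr}(S_k\Gamma_k)=0$, so (2) gives
$$|M_{\sigma\sigma'}^TM_{\sigma\sigma'}-M^TM|^2=4t^2(\sigma-1)^2\sum_k|S_k|^2+\tfrac14(\sigma\sigma'-1)^2\nu^2 .$$
For small $\delta$ this forces $\sigma=1$. If $\sigma'=1$, the first alternative holds. If $\sigma'=-1$, then $\nu\le C\delta$ and $|\bar M_k-M_k^T|\le C\delta$. Since $|M_kM_k^T-M_k^TM_k|\le\nu$, the second alternative follows. ∎

Let $\mathcal F_R$ be the set of sums of at most $R$ Kronecker products $P_1\otimes\dots\otimes P_K$ with all $\|P_k\|\le R$. Fix a constant $R$ such that $\mathcal F_R$ contains $W-\Omega$ for every $W$ in the parameter class or in any set $\mathcal C(\bar V)$.

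**Lemma B.2.** *With probability at least $1-Ce^{-d}$:*

1. *$|Z(\Delta)|\le C\varepsilon(|\Delta|+\varepsilon)$ for all $\Delta\in\mathcal F_R$.*
2. *$|\langle\hat\Sigma,[P]_k[Q]_l\rangle|\le C|P|_1|Q|_1$ for all $k\ne l$ and all $P,Q$.*

*Proof.* (1) The set $\mathcal F_R$ is closed under multiplication by numbers in $[0,1]$. It therefore suffices to bound $|Z|$ by $C\varepsilon^2$ on $T=\{\Delta\in\mathcal F_R:|\Delta|\le\varepsilon\}$.

We use Theorem 3.5 of Dirksen (2015). Suppose the increments of a process exceed $\sqrt u\,d_2+u\,d_1$ with probability at most $2e^{-u}$, for two metrics $d_1,d_2$. Then for $u\ge1$, with probability at least $1-e^{-u}$, its oscillation on $T$ is at most an absolute constant times
$$\gamma_2(T,d_2)+\gamma_1(T,d_1)+\sqrt u\operatorname{diam}_{d_2}T+u\operatorname{diam}_{d_1}T .$$
Here $\gamma_a\le C\int_0^\infty(\log\mathcal N(\eta))^{1/a}d\eta$, where $\mathcal N(\eta)$ is the covering number. By (5) we may take $d_2=C|\cdot|/\sqrt{Nm}$ and $d_1=C\|\cdot\|/(Nm)$.

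Covering each factor in operator norm gives $\log\mathcal N(T,\|\cdot\|,\eta)\le Cd^2\log(C/\eta)$.

An element of $T$ also lies in a tensor product of subspaces of dimension at most $R$. It is described by orthonormal bases of these subspaces and by at most $R^K$ coefficients, whose Euclidean norm is at most $\varepsilon$. Cover the bases at scale $c\eta/\varepsilon$ and the coefficients at scale $c\eta$, as in Rauhut et al. (2017). This gives $\log\mathcal N(T,|\cdot|,\eta)\le Cd^2\log(C\varepsilon/\eta)$.

With $u=d^2$, each of the four terms is at most $C\varepsilon^2$.

(2) For unit vectors $v,w$, let $\Delta=m_km_l[vv^T]_k[ww^T]_l$. Then $\langle\Sigma,\Delta\rangle\le C$, $|\Delta|\le d$ and $\|\Delta\|\le d^2$. Apply (5) with $u=Cd$ and use $Nm\ge cd^3$. This bounds $\langle\hat\Sigma,\Delta\rangle$ by $C$ on a pair of nets.

This quantity is the squared norm of a vector that is bilinear in $(v,w)$, so the bound extends to all unit $v,w$. Cauchy–Schwarz now proves the claim for $P,Q$ of rank one. The singular value decomposition gives the general case. ∎

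**Lemma B.3.** *For symmetric $W$, put $B(W)=\mathcal L(W)-\mathcal L(\Omega)-Z(W-\Omega)$. Then*
$$c|W-\Omega|^2\le B(W)\le C|W-\Omega|^2. \tag{6}$$
*Let $\mathcal C\subset\Omega+\mathcal F_R$ be any set of symmetric matrices, possibly random. On the event of Lemma B.2, every $\varepsilon^2$-minimizer $W$ of $\mathcal L$ over $\mathcal C$ satisfies*
$$|W-\Omega|\le C\big(\inf_{W_0\in\mathcal C}|W_0-\Omega|+\varepsilon\big).$$

*Proof.* Since $f'(\Omega)=-\Sigma$, the quantity $B$ is the remainder in the first-order expansion of $m^{-1}\operatorname{tr}f$ at $\Omega$. The functions $f(z)-z^2/(2\beta^2)$ and $\beta^2z^2/2-f(z)$ are convex. The trace of a convex function of a symmetric matrix is convex, which proves (6).

For $W_0\in\mathcal C$, the inequality $\mathcal L(W)\le\mathcal L(W_0)+\varepsilon^2$ and Lemma B.2(1) give
$$c|W-\Omega|^2\le C|W_0-\Omega|^2+C\varepsilon\big(|W-\Omega|+|W_0-\Omega|+\varepsilon\big).$$
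Solving this inequality proves the second claim. ∎

**Lemma B.4.** *With probability at least $1-Ce^{-d}$, the following holds simultaneously for all $\bar V$ with $\|\bar V_k^\alpha\|\le\rho$. If $|\bar V-V|\le C\varepsilon$, then (4) satisfies $\|\hat V_k^\alpha-V_k^\alpha\|\le C'\varepsilon$. The same holds with $V^\dagger$ in place of $V$.*

*Proof.* Replacing $V$ by $V^\dagger$ only permutes the index $\alpha$, so we treat $V$.

We first show that, for all real coefficients $z=(z_\alpha)$,
$$\Big|\sum_\alpha z_\alpha Q_\alpha\Big|\ge c\|z\|_2 . \tag{7}$$
Let $M_-=\bigoplus_{l\ne k}M_l$. Up to congruence by $\bigotimes_{l\ne k}\Theta_l^{1/2}$, the sum in (7) equals
$$Y=z_{11}I+z_{10}M_-+z_{01}M_-^T+z_{00}M_-^TM_- .$$
Choose distinct $l,l'\in\{1,2,3\}\setminus\{k\}$. Then $|\pi_l\pi_{l'}Y|=2|z_{00}||J_l||J_{l'}|$, so $|z_{00}|\le C|Y|$. Subtract the last term of $Y$ and project onto $[J_l]_l$, $[S_l]_l$ and $I$. This bounds $z_{10}-z_{01}$, $z_{10}+z_{01}$ and then $z_{11}$ by $C|Y|$, proving (7).

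Let $G^\circ$ be defined like $\bar G$ but with the true $Q_\alpha$, and let $G=\mathbb EG^\circ$. The matricization of $\Omega x$ is $\sum_\alpha V_k^\alpha XQ_\alpha^T$, and $\mathbb E[\Omega xx^T]=I$. Hence
$$(V_k^\alpha)_\alpha\,G=\big(\langle Q_\alpha,I\rangle I\big)_\alpha . \tag{8}$$

For a unit vector $v=(v_\alpha)\in\mathbb R^{4m_k}$, let $F=\sum_\alpha v_\alpha^T\otimes Q_\alpha$. Then $v^TG^\circ v=m_k\langle\hat\Sigma,F^TF\rangle$. By (7) and the eigenvalue bounds on $\Sigma$, we have $cI\preceq G\preceq CI$.

The matrix $\Delta=m_kF^TF$ has rank at most $m/m_k$ and $\|\Delta\|\le Cd$. Therefore $|\Delta|\le C\sqrt d$. Inequality (5) with $u=Cd$ and a net give $\|G^\circ-G\|\le C\varepsilon$ with the stated probability.

Define $\bar F$ from the $\bar Q_\alpha$. By multilinearity, $\bar F-F$ is a sum of at most $C$ Kronecker products $F_1$. Each has a factor $v_\alpha^T$ in mode $k$, a factor $D$ with $|D|\le C\varepsilon$ in some mode $l$, and bounded factors elsewhere. Thus $F_1^TF_1\preceq C[v_\alpha v_\alpha^T]_k[D^TD]_l$. Lemma B.2(2) gives
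$$m_k\langle\hat\Sigma,F_1^TF_1\rangle\le C|D^TD|_1=C|D|^2\le C\varepsilon^2 .$$
The map $F\mapsto\langle\hat\Sigma,F^TF\rangle^{1/2}$ is a seminorm. It follows that $|v^T\bar Gv-v^TG^\circ v|\le C\varepsilon$ for all unit $v$, and so $\|\bar G-G\|\le C\varepsilon$.

Finally $|\langle\bar Q_\alpha-Q_\alpha,I\rangle|\le C\varepsilon$. Comparing (4) with (8) completes the proof. ∎

**Lemma B.5.** *Fix a constant $\delta_0>0$. Under the corresponding hypotheses of Theorem 3.2, with suitable constants, each initializer satisfies $|W-\Omega|\le\delta_0$ with probability at least $1-Ce^{-d}$.*

*Proof.* For the likelihood initializer, Lemma B.3 gives $|W-\Omega|\le C\varepsilon$.

*Nuclear norm initializer.* Let $|P|,|Q|\le1$. Write $P=P'+P''$, where $P''$ collects the singular values above $\varepsilon^{-1/2}$, and split $Q$ likewise. Then $|P''|_1,|Q''|_1\le\sqrt\varepsilon$.

Lemma B.2(1), applied to $\varepsilon[P']_k[Q']_l$, gives $|Z([P']_k[Q']_l)|\le C\varepsilon$. The bound of Lemma B.2(2) also holds for $\Sigma$, so the remaining terms contribute at most $C\sqrt\varepsilon$. Hence $|Z|\le C\sqrt\varepsilon$ on the whole feasible set.

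Since $\|\Psi_k\|\le\kappa^2$, this set contains $L^TL$. Also $|L^TL-\Omega|\le C\max_k|\Theta_k-I|$. Comparing losses and using (6),
$$|W-\Omega|^2\le C\max_k|\Theta_k-I|^2+C\sqrt\varepsilon ,$$
which is as small as required.

*Spectral initializer.* Fix $k$ and write $\mathcal R=\mathcal R_k$, $\xi_j=\hat\Sigma_j-\Sigma$, $H=\mathcal R(\Sigma)\mathcal R(\Sigma)^*$ and $\hat H=\mathcal R(\hat\Sigma_1)\mathcal R(\hat\Sigma_2)^*$. We claim that, with probability at least $1-Ce^{-d}$,
$$\eta:=\|\hat H-H\|\le C(\varepsilon+1/n). \tag{9}$$

The norm of $\mathcal R(\xi_j)\mathcal R(\Sigma)^*$ is the supremum of $\langle\xi_j,\Delta\rangle$ over $\Delta=P\otimes\mathcal R(\Sigma)^*P'$ with $|P|,|P'|\le1$. Decomposing $P'$ into rank-one terms shows $\|\mathcal R(\Sigma)^*P'\|\le\|\Sigma\||P'|_1$. So $|\Delta|\le C$ and $\|\Delta\|\le C\sqrt d$. Inequality (5) with $u=Cd^2$ and a net bound this norm by $C(\varepsilon+\sqrt d\,\varepsilon^2)\le C\varepsilon$.

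It remains to bound $\mathcal R(\xi_1)\mathcal R(\xi_2)^*$. For any seminorm on matrices and any $p\geq1$, the $L_p$ norm of $\xi_j$ is at most $2\|\Sigma\|$ times that of $n^{-1}\sum_ig_ig_i'^T$, where $g_i,g_i'$ are independent standard Gaussian vectors. To see this, use Jensen's inequality to replace $\Sigma$ by an independent sample covariance. Then write $xx^T-yy^T=ab^T+ba^T$, where $a,b=(x\pm y)/\sqrt2$ are independent. Finally add independent Gaussians to raise the covariances of $a,b$ to $\|\Sigma\|I$, and use Jensen's inequality again.

In orthonormal bases, $\mathcal R(gg'^T)=m^{-1/2}G\otimes G'$, where $G,G'$ are the matricizations of $g,g'$. Apply the preceding comparison to $\xi_1$ and to $\xi_2$. The moments of $\|\mathcal R(\xi_1)\mathcal R(\xi_2)^*\|$ are then bounded by those of $C\|Y\|/(n^2m)$, where
$$Y=\sum_{i,j\le n}A_{ij}\otimes A'_{ij},\qquad A_{ij}=G_i\tilde G_j^T .$$
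Here $G_i,\tilde G_j$ are independent standard Gaussian $m_k\times(m/m_k)$ matrices, and $(A'_{ij})$ is an independent copy of $(A_{ij})$.

We use the trace argument for Gaussian tensor squares (Haagerup and Thorbjørnsen, 1999; Pisier, 2012). For a word $e=(e_1,\dots,e_{2d})$ of index pairs, let
$$w(e)=\mathbb E\operatorname{tr}(A_{e_1}A_{e_2}^T\cdots A_{e_{2d-1}}A_{e_{2d}}^T),\qquad \mu=\mathbb E\operatorname{tr}(A_{11}A_{11}^T)^d .$$
Monomials in independent standard Gaussians have nonnegative means, so $w(e)\ge0$. Hölder's inequality gives $w(e)\le\mu$. Since $\sum_{i,j}A_{ij}$ has the law of $nA_{11}$, we have $\sum_ew(e)=n^{2d}\mu$. Thus
$$\mathbb E\operatorname{tr}(YY^T)^d=\sum_ew(e)^2\le n^{2d}\mu^2 .$$
The matrix $A_{11}$ has the law of $G_0(\tilde G_1\tilde G_1^T)^{1/2}$, with $G_0$ an independent square Gaussian matrix. The usual Gaussian norm bounds and (A1) give $\mu\le d(Cm)^d$. By Markov's inequality, $\|\mathcal R(\xi_1)\mathcal R(\xi_2)^*\|\le C/n$ with probability at least $1-e^{-d}$. This proves (9).

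Since $\operatorname{tr}H=|\Sigma|^2\le C$, Weyl's inequality gives
$$\|(I-\Pi_k)\mathcal R(\Sigma)\|^2\le\|(I-\Pi_k)H\|\le C/r+2\eta .$$
The truncated series $\Sigma_q=\beta^{-1}\sum_{j\le q}(I-\Omega/\beta)^j$ is within $Ce^{-cq}$ of $\Sigma$. Its mode-$k$ factors are spanned by the words of length $q$ in $I$ and the four $V_k^\alpha$. So $\mathcal R(\Sigma_q)$ has rank at most $5^q$. Splitting along its row space,
$$\|(I-\Pi_k)\mathcal R(\Sigma)\|_{\rm HS}^2\le5^q(C/r+2\eta)+Ce^{-cq}.$$
The sum of these bounds over $k$ bounds $|\Sigma-(\bigotimes_k\Pi_k)\Sigma|^2$.

Given the $\Pi_k$, apply (5) to $\xi_3$, with $u=d$, on an orthonormal basis of the range of $\bigotimes_k\Pi_k$. The basis has at most $r^K$ elements, each of operator norm at most $\sqrt m$. We get $|(\bigotimes_k\Pi_k)\xi_3|\le Cr^{K/2}\varepsilon$, except with probability $2r^Ke^{-d}$.

Symmetrization, clipping and inversion increase the error by at most a constant factor. Recall that $\varepsilon\le C/\sqrt N$. Choosing first $q$, then $r$, and then the lower bound on $N$ makes the error at most $\delta_0$. ∎

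### Proof of Theorem 3.1

**(a)** Let modes $1,2,3$ be directed. For each $j$, choose $k<l$ in $\{1,2,3\}\setminus\{j\}$. Identity (3) holds for both pairs, and its value is a nonzero Kronecker product. Hence $\tilde\Theta_j$ is a positive multiple of $\Theta_j$. After rescaling $\tilde L$ we have $\tilde\Theta=\Theta$, and so $\tilde M^T\tilde M=M^TM$.

By (2), $\tilde S_k\otimes\tilde S_l=S_k\otimes S_l$ for all $k\neq l$. For $k\le3$ this gives $\tilde S_k=a_kS_k$, with $a_1a_2=a_1a_3=a_2a_3=1$. So $a_1=a_2=a_3=\pm1$, and pairing with mode 1 gives $\tilde S_l=a_1S_l$ for all $l$. The same argument applies to the $J_k$.

After replacing $\tilde L$ by $-\tilde L$ if necessary, $\tilde S_k=S_k$ and $\tilde J_k=\sigma J_k$ for a common sign $\sigma$. The traceless single-mode terms of (2) now give
$$2(\tilde t-t)S_k+(\sigma-1)\Gamma_k=0\qquad\text{for all }k.$$
The two summands are orthogonal. Hence $\tilde t=t$, and either $\sigma=1$ or all $\Gamma_k$ vanish. These are the two stated cases. Conversely, if $\nu=0$ then $MM^T=M^TM$, so $L^\dagger$ gives the same $\Omega$.

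**(b)** For $K=1$, take any invertible $\tilde L$ and $\tilde\Theta=\tilde L^{-T}\Omega\tilde L^{-1}$. If $K=2$ and both factors are scalar, the same formula works for any invertible $\tilde L=A\otimes I$.

Otherwise let $T_z=(I+z\Psi_1)\otimes(I-z\Psi_2)$ for small $z$. These matrices are pairwise non-proportional. Since
$$L=\Psi_1\otimes(I-z\Psi_2)+(I+z\Psi_1)\otimes\Psi_2,$$
the matrix $\tilde L=T_z^{-1}L$ is a Kronecker sum. Also $\tilde\Theta=T_z^T\Theta T_z$ is a Kronecker product, and $\tilde L^T\tilde\Theta\tilde L=\Omega$.

**(c)** For symmetric $P$ let $\partial^AP=(PA-A^TP)/2$. Let $\partial_k^A$ be this map acting on the $k$th Kronecker factor, and write $\partial_k=\partial_k^{\Psi_k}$. For $\Theta\in\mathcal U$, only the terms $[\Psi_k^T]_k\Theta[\Psi_l]_l$ and $[\Psi_l^T]_l\Theta[\Psi_k]_k$ of $\Omega$ survive $\pi_k\pi_l$. Thus $\pi_k\pi_l\Omega=-2\partial_k\partial_l\Theta$.

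Maps on different modes commute. So the first three factors $A_1,A_2,A_3$ of *any* operator generating $\Omega$ solve the linear system
$$\partial_1^{A_1}\pi_2\pi_3\Omega=\partial_2^{A_2}\pi_1\pi_3\Omega=\partial_3^{A_3}\pi_1\pi_2\Omega . \tag{10}$$
The matrices $A_k=a\Psi_k+b_kI$ are always solutions. We claim that generically the solution space has dimension four, so there are no others.

The coefficients of (10) are polynomial in the parameters. It therefore suffices to find one example, in which $\Theta$ need not be definite. We may take $K=3$, since $\Theta$ can be tensored with identities.

Let $\Psi_k=\operatorname{diag}(1,\dots,m_k)$. In each mode, number the pairs $e=\{i<j\}$ as $1,2,3,\dots$, and put
$$F_e=E_{ij}-E_{ji},\qquad G_e=\frac{2(E_{ij}+E_{ji})}{j-i},\qquad G=\sum_eG_e .$$
Put also $P_1=I$ and $P_2=\Psi_k$ in each mode $k$. Then $\partial_kG_e=F_e$ and $\partial_kP_1=\partial_kP_2=0$. Take
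$$\Theta=G\otimes G\otimes G+\eta^{-1}\sum_{h=1}^2\big(P_h\otimes G_h\otimes G_3+G_3\otimes P_h\otimes G_h+G_h\otimes G_3\otimes P_h\big).$$

Write $A_k=D_k+\eta O_k$, with $D_k$ diagonal and $O_k$ off-diagonal. We have $\partial^{D_k}P_h=0$ and $\partial^{D_k}G_e=r_k(e)F_e$, where $r_k(e)=((D_k)_{jj}-(D_k)_{ii})/(j-i)$. As $\eta\to0$, system (10) in the unknowns $D_k,O_k$ converges. In the coordinate $F_e\otimes F_f\otimes F_g$, its limit reads
$$r_1(e)+o_1(e,f,g)=r_2(f)+o_2(e,f,g)=r_3(g)+o_3(e,f,g).$$
The arrays $o_1,o_2,o_3$ are supported on the lines $(*,h,3)$, $(3,*,h)$ and $(h,3,*)$ respectively, for $h=1,2$. On its $h$th line, $o_k$ lists the coordinates of $\partial^{O_k}P_h$. These six lines are pairwise disjoint.

The cells with no coordinate equal to 3 show that all $r_k(e)$ with $e\ne3$ have a common value $a$. The cells $(1,1,3)$ and $(3,3,3)$ then give $r_k(3)=a$ for all $k$. Disjointness now forces every $o_k$ to vanish. So $O_k$ is symmetric and commutes with $\Psi_k$, whence $O_k=0$. The limit system thus has a four-dimensional kernel. For small $\eta$ the kernel can be no larger, which proves the claim.

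Apply the claim to each triple of modes $\{1,2,k\}$. Generically, every competitor then has the form $\tilde L=aL+bI$. If $a=0$ then $\Omega\in\mathcal U$ and (10) is trivial, contrary to the claim. We may therefore scale so that $a=1$.

It remains to show $b=0$. Generically each $\Psi_k$ has distinct complex eigenvalues. Let $u,v$ be Kronecker products of eigenvectors that differ exactly in modes 1 and 2. Write $\lambda_u,\lambda_v$ for their eigenvalues under $L$. Exchange their first factors to get $u',v'$.

Every $Y\in\mathcal U$ satisfies $u^TYv=u'^TYv'$. Also $\lambda_u+\lambda_v=\lambda_{u'}+\lambda_{v'}$. The products $p=\lambda_u\lambda_v$ and $p'=\lambda_{u'}\lambda_{v'}$ differ, because up to sign $p-p'$ is the product of the eigenvalue differences in modes 1 and 2.

Put $\theta=u^T\Theta v$, $\tilde\theta=u^T\tilde\Theta v$ and $y=b(\lambda_u+\lambda_v+b)$. Evaluating $\Omega$ on $(u,v)$ and on $(u',v')$ gives
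$$p\theta=(p+y)\tilde\theta,\qquad p'\theta=(p'+y)\tilde\theta .$$
Subtracting gives $\theta=\tilde\theta$, and hence $y\theta=0$.

For each such pair, $\theta$ is a nonzero linear functional of $\Theta\in\mathcal U$. So for almost every $\Theta$ we get $b(\lambda_u+\lambda_v+b)=0$ for all such pairs. Since $m_1\ge3$, the sum $\lambda_u+\lambda_v$ takes at least two values. Therefore $b=0$. ∎

### Proof of Theorem 3.2

Work on the events of Lemmas B.2, B.4 and B.5. Consider one round of step 2, starting from $\delta=|W-\Omega|$. By Lemma B.1, either $D=V-\bar V$ or $D=V^\dagger-\bar V$ satisfies $|D|\le C\delta$. In both cases $\|D_k^\alpha\|\le2\rho$ and $\Phi(\bar V+D)=\Omega$.

Expand $\Phi(\bar V+D)$ by multilinearity. Every term omitted in the definition of $\mathcal C(\bar V)$ has factors from $D$ in at least two different modes. Since $|\cdot|$ is multiplicative on Kronecker products, $\mathcal C(\bar V)$ contains a point within $C\delta^2$ of $\Omega$. By Lemma B.3 the next error satisfies
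$$\delta'\le C_0(\delta^2+\varepsilon).$$

Take $\delta_0=1/(2C_0)$ in Lemma B.5. For small $\varepsilon$, the bound $\delta\le\delta_0$ implies $\delta'\le\delta/2+C_0\varepsilon\le\delta_0$. After all the rounds, $|W-\Omega|\le C\varepsilon$.

Lemmas B.1 and B.4 now show that $\hat V$ is within $C\varepsilon$, in operator norm, of $V$ or of $V^\dagger$. The second case arises only if $\nu\le C\varepsilon$. The estimation bounds follow from
$$V_k^{00}=\Theta_k,\qquad \Theta_k^{-1}V_k^{01}=\Psi_k,\qquad \Theta_k^{-1}V_k^{10}=\Psi_k^\dagger,\qquad \Phi(V)=\Phi(V^\dagger)=\Omega .$$
Graph recovery follows because the operator norm bounds every entry.

Apart from the likelihood initializer, each optimization minimizes a convex function over a product of operator norm balls or nuclear norm balls. Its smoothness constant and the diameter of its domain are polynomially bounded. Projected gradient descent therefore reaches accuracy $\varepsilon^2$ in polynomially many steps. All other steps are linear algebra on matrices of size polynomial in $m$. ∎

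### Proof of Theorem 3.3

Start from a parameter satisfying (A2)–(A3) with $\kappa/2$. Keep $\Theta$ fixed and replace $M_1$ by $M_1+c_0\varepsilon m_1^{-1/2}E$, where $E$ is a zero–one matrix with zero diagonal. The perturbation is traceless. Its norm $|\cdot|$ is at most $c_0\varepsilon$, and its operator norm is at most $c_0\varepsilon\sqrt d\le Cc_0$. For small $c_0$, all these parameters satisfy (A2)–(A3).

Let $n=m_1(m_1-1)$. The Varshamov–Gilbert lemma gives at least $2^{n/8}+1$ matrices $E$ at pairwise Hamming distance at least $n/8$. The corresponding factors $\Psi_1$ are $cc_0\varepsilon$-separated in $|\cdot|$, and so are their reversals. An unreversed parameter and a reversed one differ by at least $c$ in mode 2, because $|J_2|\ge1/\kappa$. Hence an estimate with loss below a small multiple of $c_0\varepsilon$ determines $E$.

By (6), the Kullback–Leibler divergence between any two of these sampling distributions is at most
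$$CNm\,c_0^2\varepsilon^2=Cc_0^2d^2\le Cc_0^2n .$$
For small $c_0$ this is an arbitrarily small fraction of the logarithm of the number of hypotheses. Fano's method (Tsybakov, 2009, Theorem 2.5) then bounds the worst-case probability of misidentifying $E$ below by a constant. ∎

### Proof of Theorem 3.4

We use the square-root likelihood ratio method (Wong and Shen, 1995). Let $\ell(W)=\frac N2(\log\det W-\operatorname{tr}\hat\Sigma W)$. All precision matrices in the class satisfy $c\Lambda^{-2}I\preceq W\preceq CI$.

By Markov's inequality, $\operatorname{tr}\hat\Sigma\le C\Lambda^2m^2$ with probability at least $1-1/m$. On this event $\ell$ is $CN\Lambda^2m^2$-Lipschitz on the class, in operator norm.

Put $h=c/(N\Lambda^2m^2)$. Choose the supports of the factors and round their bounded entries to a grid of mesh $ch/m$. Keep one member of the class from each nonempty cell. This gives an $h$-net of the precision matrices in operator norm, with log-cardinality at most $Cs\log(\Lambda Nm)$. The net point $W$ nearest to the maximum likelihood estimate satisfies $\ell(W)\ge\ell(\Omega)-1$.

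For a fixed $W$, Gaussian integration gives
$$\mathbb E\,e^{(\ell(W)-\ell(\Omega))/2}=\exp\Big(-\frac N2\Big[\log\det\frac{W+\Omega}2-\frac{\log\det W+\log\det\Omega}2\Big]\Big)\le e^{-cNm|W-\Omega|^2}.$$
The inequality uses the strong convexity of $-\log\det$ on $\{0\prec W\preceq CI\}$, whose constant does not involve $\Lambda$.

Apply Markov's inequality and a union bound over the net. Except with probability $1/m$, every net point with $\ell(W)\ge\ell(\Omega)-1$ satisfies $|W-\Omega|\le C\varepsilon_s$. Since $h\le\varepsilon_s$, the maximum likelihood estimate obeys a bound of the same form. Lemma B.1, together with $\bar V_k^{00}\succeq\kappa^{-1}I$, completes the proof. ∎
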